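\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,times,mathrsfs,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rmrk}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\DeclareMathOperator{\Char}{Char}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Kos}{Kos}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand\B{\mathcal{B}}
\newcommand\D{\mathcal{D}}
\newcommand\E{\mathcal{E}}
\newcommand\F{\mathcal{F}}
\newcommand\M{\mathcal{M}}
\newcommand\N{\mathcal{N}}
\newcommand\OO{\mathcal{O}}
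\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\sA{\mathsf{A}}
\newcommand\sB{\mathsf{B}}
\newcommand\sExt{\mathcal{E}xt}
\newcommand\sHom{\mathcal{H}om}
\newcommand\dbar{\bar\partial}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Hyperfunctions as an injective cogenerator]
{Hyperfunctions on $\C^n$ form an injective cogenerator \\ over the Weyl algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We prove a fundamental principle for linear systems of holomorphic partial differential equations with variable coefficients:
  The \textsc{Sato} hyperfunctions on $\C^n=\R^{2n}$ form an injective cogenerator over the \textsc{Weyl} algebra generated by the $z_k$ and $\partial/\partial z_k$.
  This gives a perfect duality between modules and behaviors in any number of complex variables.
  Likewise, on a complex manifold the germs of hyperfunctions form an injective cogenerator over the germs of holomorphic differential operators.
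  No holonomicity and no condition on the characteristics is assumed.
\end{abstract}

\maketitle

\section{Introduction}

A theorem about modules over a ring of operators becomes a theorem about linear systems once a space of signals is known to be an injective cogenerator over that ring.
For differential operators with variable coefficients the model result is due to \textsc{Fr\"ohler} and \textsc{Oberst}:

\begin{theorem}[\cite{FO98}] \label{thm:FO}
  Let $\Omega\subset\R$ be an open interval.
  The hyperfunctions on $\Omega$ form an injective cogenerator over the ring of ordinary differential operators whose coefficients are rational functions without poles in $\Omega$.
\end{theorem}

\textsc{Barakat} \cite{Bar15} proved a theorem on regular interconnections over noncommutative rings and proposed the grade as a measure of autonomy.
His hypothesis is that a certain module has grade at least $2$.
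In the setting of Theorem~\ref{thm:FO} such a module is zero, so a signal space in several variables is needed.
The hyperfunctions on $\R^n$ cannot serve for $n\geq2$, since there are equations with polynomial coefficients which have no hyperfunction solution \cite{Sch67}.

We show that all obstructions disappear when the independent variables are complex.
For an open set $U\subset\C^n=\R^{2n}$ let $\B(U)$ be the space of hyperfunctions in the $2n$ real variables.
The \textsc{Weyl} algebra $A_n=\C\langle z_1,\dots,z_n,\partial_1,\dots,\partial_n\rangle$ acts on it, with $\partial_k$ acting as the \textsc{Wirtinger} derivative $\partial/\partial z_k$.

\begin{theorem} \label{thm:weyl}
  For every $n\geq1$ the $A_n$-module $\B(\C^n)$ is an injective cogenerator.
  Moreover, every finitely generated $A_n$-module embeds into $\B(\C^n)$.
\end{theorem}

Thus a system $Pu=f$ over $A_n$ is globally solvable as soon as $f$ satisfies the algebraic compatibility conditions, and every left ideal of $A_n$ is the annihilator of a single hyperfunction.
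Theorem~\ref{thm:weyl} is deduced from a statement about the sheaf $\D$ of differential operators with holomorphic coefficients.

\begin{theorem} \label{thm:main}
  Let $U\subset\C^n$ be a pseudoconvex domain and $\M$ a $\D_U$-module which admits on $U$ a free resolution
  \begin{equation} \label{eq:res}
    0\leftarrow\M\leftarrow\D_U^{r_0}\xleftarrow{\,\cdot P_0\,}\D_U^{r_1}\xleftarrow{\,\cdot P_1\,}\cdots\leftarrow\D_U^{r_{2n}}\leftarrow0
  \end{equation}
  with finite ranks $r_k\geq0$.
  \begin{enumerate}[(a)]
    \item The complex $\B(U)^{r_0}\xrightarrow{P_0}\B(U)^{r_1}\xrightarrow{P_1}\cdots\to\B(U)^{r_{2n}}\to0$ is exact.
    \item There is a $u\in\B(U)^{r_0}$ with $P_0u=0$ and $\supp u=\supp\M$.
  \end{enumerate}
\end{theorem}

A resolution \eqref{eq:res} exists globally for every system with polynomial coefficients and locally for every coherent $\D$-module.
In particular $\sExt^j_\D(\M,\B)=0$ for all $j>0$ and all coherent $\M$ on any complex manifold (Corollary~\ref{coro:local}).

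Section~\ref{sec:signals} places these statements among the known ones, and Section~\ref{sec:tools} collects the results we quote.
Theorem~\ref{thm:main}(a) is proved in Section~\ref{sec:principle}.
It rests on a vanishing theorem governed by the grade, which is the main new ingredient and occupies Section~\ref{sec:vanishing}.
Theorem~\ref{thm:main}(b) follows in Section~\ref{sec:trajectories}.
In Section~\ref{sec:weyl} we prove Theorem~\ref{thm:weyl} and draw the system-theoretic consequences.
Appendix~\ref{sec:converse} shows that pseudoconvexity is necessary.

\medskip
\textbf{Convention:} Modules are left modules and $n\geq1$.
The operators of a system involve neither $\bar z_k$ nor $\partial/\partial\bar z_k$.
For sheaves we use the notation of \cite{KS90}.

\section{Signal spaces for variable coefficients} \label{sec:signals}

Let $R$ be a ring, $\F$ an $R$-module, and $M=R^q/A$.
The \textbf{behavior} $\Hom_R(M,\F)\subset\F^q$ consists of the solutions, or \textbf{trajectories}, of the equations in $A$.
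The module $\F$ is an \textbf{injective cogenerator} if $\Hom_R(-,\F)$ is exact and kills no nonzero module.
It suffices to check that $\Ext^1_R(M,\F)=0$ and $\Hom_R(M,\F)\neq0$ for all cyclic $M\neq0$.
See \cite[Section~2]{Bar15} for the resulting dictionary.

For constant coefficients the injectivity of the smooth functions and of the distributions on a convex set is the fundamental principle of \textsc{Ehrenpreis}, \textsc{Malgrange}, and \textsc{Palamodov}.
The cogenerator property is due to \textsc{Oberst} \cite{Obe90}.
For variable coefficients in one variable there are Theorem~\ref{thm:FO} and the theorem of \textsc{Zerz} \cite{Zer06} on the rational \textsc{Weyl} algebra.
In several variables there are formal signal spaces such as $\Hom_\C(R,\C)$, and sequence spaces for difference equations \cite{BMO}.
We know of no earlier sheaf of generalized functions, with $z_k$ and $\partial_k$ acting by multiplication and differentiation, whose sections form an injective cogenerator over $A_n$ for $n\geq2$.

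The idea of solving holomorphic systems in generalized functions on the underlying real manifold is taken from \textsc{Kashiwara} \cite{Kas86}.
He proved that the higher $\sExt$ sheaves of a regular holonomic $\D$-module with values in distributions vanish, and conjectured this for all holonomic modules.
The conjecture was settled by \textsc{Sabbah} and \textsc{Mochizuki}, using the resolution of turning points by \textsc{Kedlaya} and \textsc{Mochizuki} (see \cite{Sab13,Hoh23}).
This is the closest earlier result, and we claim no novelty for the local holonomic case of Theorem~\ref{thm:main}.
Those proofs reduce to normal forms of meromorphic connections, which general modules do not have.

Vanishing theorems for microfunction solutions under a \textsc{Levi} form condition go back to \textsc{Sato}, \textsc{Kawai}, and \textsc{Kashiwara} \cite{SKK73}, who treat nondegenerate points of the characteristic variety.
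Later versions concern simple characteristics \cite{KS85}, holonomic modules \cite{HS90}, or the highest degree \cite{Sch90}.
To prove injectivity one has to handle all modules, and hence arbitrary singularities and multiplicities of the characteristic variety.

\section{Grade, local cohomology, and hyperfunctions} \label{sec:tools}

Let $X$ be a complex manifold of dimension $n$ and $\N$ a coherent $\D_X$-module.
Locally $\N$ has a resolution of the form \eqref{eq:res}.
Its characteristic variety $\Char\N$ is a complex analytic subset of $T^*X$.
We say that $\N$ has \textbf{grade} at least $c$ if $\sExt^i_\D(\N,\D)=0$ for all $i<c$.

\begin{theorem}[\textsc{Kashiwara}, {\cite[Chapter~2]{Kas03}}] \label{thm:grade}
  The module $\N$ has grade at least $c$ if and only if $\codim\Char\N\geq c$.
  The right module $\sExt^i_\D(\N,\D)$ has grade at least $i$.
\end{theorem}

Put $\Sol(\N)=R\sHom_\D(\N,\OO_X)$.
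We identify the real and the holomorphic cotangent bundle of $X$ by $d\Phi\mapsto\partial\Phi$.

\begin{theorem} \label{thm:local}
  Let $\Phi$ be a smooth real function with $\Phi(p)=0$, and suppose that the stalk $H^i(R\Gamma_{\{\Phi\geq0\}}\Sol(\N))_p$ is nonzero.
  Then
  \begin{enumerate}[(a)]
    \item $(p,d\Phi(p))\in\Char\N$, and
    \item the \textsc{Levi} form of $\Phi$ at $p$ has at most $i$ negative eigenvalues.
  \end{enumerate}
  Furthermore, $\Sol(\N)=0$ only if $\N=0$.
\end{theorem}

Part (a) and the last sentence follow from the equality of $\Char\N$ with the microsupport of $\Sol(\N)$ \cite[Theorem~11.3.3]{KS90}.
For $\OO_X$ in place of $\Sol(\N)$, part (b) is the local concavity theorem of \textsc{Andreotti} and \textsc{Grauert} \cite[Th\'eor\`emes~9 and~10]{AG62}.
The \textsc{Levi} form is taken on the whole tangent space, and $d\Phi(p)$ may vanish.
The general case follows because $\Sol(\N)$ is locally a complex of finite sums of $\OO_X$ in degrees $\geq0$.

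We also need two facts from analysis.

\begin{theorem}[\textsc{Alexandrov}, {\cite[Theorem~14.25]{Vil09}}] \label{thm:alex}
  Let $f$ be the sum of a concave and a smooth function on $\R^m$.
  At almost every $x_0$ the function $f$ is differentiable and there is a symmetric matrix $f''(x_0)$ with
  \begin{align*}
    f(x_0+x)&=f(x_0)+\nabla f(x_0)\cdot x+\tfrac12f''(x_0)x\cdot x+o(|x|^2),\\
    \nabla f(x_0+x)&=\nabla f(x_0)+f''(x_0)x+o(|x|),
  \end{align*}
  the second formula holding wherever its left-hand side exists.
\end{theorem}

\begin{rmrk} \label{rmrk:duality}
  A continuous linear map of \textsc{Fr\'echet} spaces has closed range if and only if its transpose has weak$^*$ closed range \cite[IV.7.7]{Sch71}.
  Together with the \textsc{Hahn-Banach} theorem this shows that a complex $V_0\to V_1\to V_2$ of \textsc{Fr\'echet} spaces is exact if $V_2'\to V_1'\to V_0'$ is exact and the image of $V_1'\to V_0'$ is weak$^*$ closed.
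  It also shows that a bounded complex of \textsc{Fr\'echet} spaces is acyclic if and only if its dual is.
\end{rmrk}

Finally let $U\subset\C^n$ be a pseudoconvex domain.
The \textsc{Stein} manifold $\widetilde U=U\times\C^n$, with coordinates $(z,w)$, is a complexification of $U\cong\Delta:=\{w=\bar z\}$.
By \textsc{Sato}'s theory \cite{KKK86} the local cohomology $H^k_\Delta(\widetilde U,\OO)$ vanishes for $k\neq2n$ and equals $\B(U)$ for $k=2n$.
Here $\D(U)$ acts in the variables $z$, and $w_k$ acts as $\bar z_k$.
For $Y_U:=\widetilde U\setminus\Delta$ we obtain
\begin{equation} \label{eq:sato}
  H^0(Y_U,\OO)=\OO(\widetilde U),\qquad H^{2n-1}(Y_U,\OO)=\B(U),\qquad H^k(Y_U,\OO)=0\ \text{ otherwise.}
\end{equation}
For a coherent $\D_U$-module $\N$ we write
\[
  F_\N:=\Sol(\N\boxtimes\D_{\C^n})
\]
for the complex on $\widetilde U$ of solutions of $\N$ with holomorphic parameters $w$.

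\section{A fundamental principle on pseudoconvex domains} \label{sec:principle}

Besides its given complex structure, $\widetilde U$ carries a \textbf{twisted} one in which $(\bar z,w)$ are holomorphic coordinates.
For the twisted structure $\Delta$ is a complex submanifold.

\begin{defn} \label{defn:adm}
  A smooth real function $\phi$ on an open set $Y\subset\widetilde U$ is \textbf{admissible} if
  \begin{enumerate}[(a)]
    \item the set $\{y\in Y\mid\phi(y)\geq-t(1+|y|)\}$ is compact for every $t>0$, and
    \item the \textsc{Levi} form of $\phi$ for the twisted structure has at least $n+1$ negative eigenvalues at every point.
  \end{enumerate}
\end{defn}

In this section $Y=Y_U$.
Let $\theta\geq0$ be a smooth plurisubharmonic exhaustion function of $U$.
Then
\begin{equation} \label{eq:phi}
  \phi(z,w)=\log|\bar z-w|^2-|z|^2-|w|^2-\theta(z)
\end{equation}
is admissible on $Y$.
Indeed, on the set in (a) first $|y|$ is bounded, and then so are $\theta(z)$ and $|\bar z-w|^{-1}$.
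The twisted \textsc{Levi} form of the logarithm vanishes on the $(n+1)$-dimensional space of vectors which $d(\bar z-w)$ maps into the line $\C(\bar z-w)$.
That of the remaining terms is negative definite, which gives (b).

Let $P_k^t$ be the formal transpose of the matrix $P_k$ in \eqref{eq:res}, and let
\[
  F^t:\quad\OO_Y^{r_{2n}}\to\cdots\xrightarrow{P_1^t}\OO_Y^{r_1}\xrightarrow{P_0^t}\OO_Y^{r_0}
\]
be the transposed complex, placed in degrees $-2n,\dots,0$.

\begin{lemm} \label{lemm:transposed}
  $H^j_c(\{\phi\leq a\},F^t)=0$ for all $a\in\R$ and $j\leq0$.
  In particular $H^j_c(Y,F^t)=0$ for $j\leq0$.
\end{lemm}
\begin{proof}
  Apply $\sHom_\D(-,\D)$ to the resolution and use transposition to pass to left modules.
  The resulting complex has solution complex $F^t$.
  Its cohomology $\N^i$ in degree $i$ has grade at least $i$ by Theorem~\ref{thm:grade}.
  Truncation exhibits $F^t$ as a finite iterated extension of the complexes $F_{\N^i}[i]$.
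  By Theorem~\ref{thm:vanishing} below $H_c^{j+i}(\{\phi\leq a\},F_{\N^i})=0$ for $j\leq0$.
  The last assertion follows since $\phi$ is bounded above.
\end{proof}

Let $\E^{0,q}(Y)$ be the \textsc{Fr\'echet} space of smooth $(0,q)$-forms, and let $\mathscr{E}^\bullet$ be the total complex
\[
  \mathscr{E}^k=\bigoplus_{p+q=k}\E^{0,q}(Y)^{r_p}
\]
formed with $\dbar$ and the $P_p$.
Its dual $\mathscr{C}^j=(\mathscr{E}^{2n-j})'$ is, up to signs, the \textsc{Dolbeault} complex of $F^t$ with compactly supported distribution coefficients.
We write its differential as $D=\dbar+(-1)^qP^t$ on $(0,q)$-currents.
Both $\mathscr{C}^\bullet$ and its subcomplex of smooth forms compute $H^\bullet_c(Y,F^t)$, and the same holds over every open subset of $Y$.
To dualize Lemma~\ref{lemm:transposed} we need a separation theorem of \textsc{Andreotti-Vesentini} type.

\begin{lemm} \label{lemm:closed}
  $D\mathscr{C}^0$ is weak$^*$ closed in $\mathscr{C}^1$.
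\end{lemm}
\begin{proof}
  For compact $K\subset Y$ let $\mathscr{C}^1_K$ be the \textsc{Fr\'echet} space of smooth elements of $\mathscr{C}^1$ supported in $K$.
  We first show that $N:=\mathscr{C}^1_K\cap D\mathscr{C}^0$ is closed in $\mathscr{C}^1_K$.

  Choose $a$ with $K\subset Y':=\{\phi>a\}$, and let $K'$ be the compact closure of $Y'$.
  By Lemma~\ref{lemm:transposed} the map $H^1_c(Y',F^t)\to H^1_c(Y,F^t)$ is injective.
  So every $g\in N$ equals $Du$ for a smooth $u$ supported in $K'$.
  For $s=0,1$ let $V_s$ be the space of all $u\in\mathscr{C}^0$ of \textsc{Sobolev} class $H^s$ which are supported in $K'$ and satisfy $Du\in\mathscr{C}^1_K$.
  These are \textsc{Fr\'echet} spaces in the graph topology, and $D$ maps both onto $N$.
  By the open mapping theorem the two quotient topologies on $N$ coincide.
  Writing $\|g\|_s=\inf\{\|u\|_{H^s}\mid u\in V_s,\ Du=g\}$, we get $C$ and $m$ with
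  \[
    \|g\|_1\leq C\,(\|g\|_0+\|g\|_{C^m})\qquad(g\in N).
  \]
  This implies $\|g\|_0\leq C'\|g\|_{C^m}$.
  Otherwise there are $g_k\in N$ with $\|g_k\|_0=1$ and $\|g_k\|_{C^m}\to0$.
  Write $g_k=Du_k$ with $u_k\in V_1$ bounded in $H^1$.
  By \textsc{Rellich}'s theorem a subsequence converges in $L^2$ to some $u$ with $Du=0$, and then $1=\|g_k\|_0\leq\|u_k-u\|_{L^2}\to0$, which is absurd.
  Hence a sequence in $N$ converging in $\mathscr{C}^1_K$ has preimages bounded in $L^2$.
  A weak limit point of these is a preimage of the limit, so $N$ is closed.

  Next we regularize.
  Composing $\dbar^*$ with a properly supported parametrix of the $\dbar$-Laplacian gives a properly supported operator $\kappa$ which lowers $q$ by one and for which $1-\dbar\kappa-\kappa\dbar$ is smoothing.
  Then $1-D\kappa-\kappa D$ is the sum of a smoothing operator and an operator lowering $q$ by one.
  As $0\leq q\leq2n$, the operator $\rho=(1-D\kappa-\kappa D)^{2n+1}$ is smoothing.
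  It is a properly supported chain map homotopic to the identity.

  Let $g_k\in D\mathscr{C}^0$ converge weak$^*$ to $g$.
  Then $\rho g_k\to\rho g$ in some $\mathscr{C}^1_K$, so $\rho g\in D\mathscr{C}^0$.
  Since $Dg=0$ we also have $g-\rho g\in D\mathscr{C}^0$.
  Thus $D\mathscr{C}^0$ is sequentially weak$^*$ closed.
  For a subspace of the dual of a separable \textsc{Fr\'echet} space this suffices, by the \textsc{Krein-\v{S}mulian} theorem \cite[IV.6.4]{Sch71}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
  The two lemmas and Remark~\ref{rmrk:duality} give $H^k(\mathscr{E}^\bullet)=0$ for $k\geq2n$.
  By \eqref{eq:sato} the complex $\E^{0,\bullet}(Y)/\OO(\widetilde U)$ has the single cohomology module $\B(U)$, in degree $2n-1$.
  So there are exact sequences
  \[
    H^{2n-1+j}(\mathscr{E}^\bullet)\to H^j(\B(U)^{r_\bullet})\to H^{2n+j}(\OO(\widetilde U)^{r_\bullet}).
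  \]
  For $j\geq1$ the left term is zero, and so is the right term because the resolution has length at most $2n$.
\end{proof}

\section{A vanishing theorem up to the grade} \label{sec:vanishing}

We regard $E=\C^n\times\C^n=E_z\oplus E_w$ as a real \textsc{Euclid}ean space with scalar product $\xi\cdot y$, which we use to identify covectors with vectors.
Let $\phi$ be any admissible function on an open set $Y\subset\widetilde U$.
For $\xi\in E$ and $a\in\R$ put
\[
  W_{\xi,a}=\{y\in Y\mid\phi(y)-\xi\cdot y\leq a\}.
\]

\begin{theorem} \label{thm:vanishing}
  Let $\N$ be a coherent $\D_U$-module of grade at least $c$.
  Then $H^j_c(W_{\xi,a},F_\N)=0$ for all $j\leq c$ and all $(\xi,a)$.
\end{theorem}

The idea is to record the level $h(\xi)$ below which a cohomology class vanishes.
This is a spectral invariant in the sense of \textsc{Viterbo} \cite{Vit92}.
Its first derivatives determine points of the characteristic variety.
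Its second derivatives determine, almost everywhere, vectors tangent to a stratum of that variety, and any stratum will do.
To have second derivatives we borrow inf-convolution and the use of Theorem~\ref{thm:alex} from the theory of viscosity solutions \cite{CIL92}.

We extend the scalar product bilinearly to $E\otimes\C=E^{1,0}\oplus E^{0,1}$, the types referring to the \emph{given} complex structure.
Both summands are isotropic.
A real symmetric operator $\sA$ defines a \textsc{Hermit}ian form $\sA[u]=\sA u\cdot\bar u$ on the complexification.
For a \textsc{Hess}ian, the restriction of this form to $E^{1,0}$ is the \textsc{Levi} form, and its restriction to $E_z^{0,1}\oplus E_w^{1,0}$ is the twisted \textsc{Levi} form.

Write $F=F_\N$.
The theorem is trivial for $j<0$.
Suppose that it fails, and let $j\leq c$ be the least degree in which it fails.
So
\begin{equation} \label{eq:minimal}
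  H^i_c(W_{\xi,a},F)=0\quad\text{for all $i<j$ and all $(\xi,a)$,}
\end{equation}
and there is a nonzero class in some $H^j_c(W_{\xi_0,a_0},F)$.

We use two continuity properties.
First, $H^j_c(W_{\xi,a},F)=\varinjlim_{b>a}H^j_c(W_{\xi,b},F)$.
Second, if $a<b$ and $\xi'$ is close to $\xi$, then $W_{\xi',a}\subset W_{\xi,b}$ and $W_{\xi,a}\subset W_{\xi',b}$.
This holds because by Definition~\ref{defn:adm}(a) the complements of these sets lie in a fixed compact set.
Hence our class extends to a class $\sigma$ on $W^*=W_{\xi_0,a_0+2\epsilon}$ for some $\epsilon>0$, and there is a closed ball $\mathbb{B}$ of radius $r>0$ around $\xi_0$ with
\[
  W_{\xi_0,a_0}\subset W_{\xi,a_0+\epsilon}\subset W^*\qquad(\xi\in\mathbb{B}).
\]
For $\xi\in\mathbb{B}$ define
\[
  h(\xi)=\inf\{a\leq a_0+\epsilon\mid\sigma|_{W_{\xi,a}}\neq0\}.
\]
The function $h$ is bounded, because $\sigma$ has a representative with compact support.
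By the first continuity property the infimum is attained, and by the second $h$ is lower semicontinuous.
The key step is to see what happens when $h$ is touched from below.

\begin{lemm} \label{lemm:key}
  Let $\xi(s)\in\mathbb{B}$ and $a(s)\in\R$ depend smoothly on $s$ near $s_0\in\R^m$.
  Assume $a(s)\leq h(\xi(s))$, with equality at $s_0$, and put
  \[
    \Phi(s,y)=\phi(y)-\xi(s)\cdot y-a(s).
  \]
  Then there is a $y\in Y$ such that at $(s_0,y)$
  \begin{enumerate}[(a)]
    \item $\nabla_s\Phi=0$ and $(y,\nabla_y\Phi)\in\Char\N\times T^*\C^n$, and
    \item the form $\Phi''[\,\cdot\,]$ has at most $j$ negative eigenvalues on $(\R^m\otimes\C)\oplus E^{1,0}$.
  \end{enumerate}
\end{lemm}
\begin{proof}
  Let $s$ be complex, with all data depending only on $\re s$.
  Take a small closed ball $\Xi\subset\C^m$ around $s_0$, put $X=\Xi\times Y$, and let $G$ be the inverse image of $F$ on $X$.
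  For $\eta\geq0$ let $X_\eta=\{\Phi\leq-\eta\}\subset X$.
  The projection $X_0\to W^*$ is proper, so $\sigma$ pulls back to $\tilde\sigma\in H^j_c(X_0,G)$.

  The fiber of $\pi:X_\eta\to\Xi$ over $s$ is $W_{\xi(s),a(s)-\eta}$.
  By base change and \eqref{eq:minimal} we have $R^i\pi_!G=0$ for $i<j$.
  Therefore
  \[
    H^{j-1}_c(X_\eta,G)=0\qquad\text{and}\qquad H^j_c(X_\eta,G)=\Gamma(\Xi,R^j\pi_!G).
  \]
  If $\eta>0$ then $\sigma$ vanishes on every fiber, since $a(s)-\eta<h(\xi(s))$.
  Hence $\tilde\sigma|_{X_\eta}=0$.

  Let $Z=\{\Phi\geq0\}$ and let $\iota$ be the inclusion of $X\setminus Z$ into $X$.
  Choose an injective resolution $I$ of $G$.
  As $X\setminus X_1$ is relatively compact,
  \[
    \Gamma_c(X,\iota_*\iota^{-1}I)=\varprojlim_k\Gamma_c(X_{1/k},I).
  \]
  The transition maps are surjective because flabby sheaves are c-soft.
  Since $H^{j-1}_c(X_{1/k},G)=0$, the \textsc{Milnor} sequence identifies $H^j_c(X,R\iota_*\iota^{-1}G)$ with $\varprojlim_kH^j_c(X_{1/k},G)$.
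  The complex $R\iota_*\iota^{-1}G$ is supported in $X_0$.
  So $\tilde\sigma$ maps to zero in the exact sequence
  \[
    H^j_c(X_0,R\Gamma_ZG)\to H^j_c(X_0,G)\to H^j_c(X,R\iota_*\iota^{-1}G)
  \]
  and comes from the left term.

  Now restrict to the fiber of $X_0$ over $s_0$.
  There $\tilde\sigma$ is nonzero, because $a(s_0)=h(\xi(s_0))$.
  Consequently $H^i(R\Gamma_ZG)_p\neq0$ for some $i\leq j$ and some point $p=(s_0,y)$ of this fiber.
  We have $\Phi(p)=0$ since $p\in Z\cap X_0$.
  Near $p$ the space $X$ is a complex manifold, and the holomorphic \textsc{Poincar\'e} lemma gives $G=\Sol(\OO_{\C^m}\boxtimes\N\boxtimes\D_{\C^n})$.
  The characteristic variety of this module is the product of the zero section of $T^*\C^m$ with $\Char\N\times T^*\C^n$.
  The form in (b) is the \textsc{Levi} form of $\Phi(\re s,y)$, up to rescaling the first summand.
  Both assertions now follow from Theorem~\ref{thm:local}.
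\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vanishing}]
  \emph{Step 1: Regularization.}
  For $\lambda>0$ put
  \[
    h_\lambda(x)=\min_{\xi\in\mathbb{B}}\Bigl(h(\xi)+\frac{|\xi-x|^2}{2\lambda}\Bigr),\qquad\phi_\lambda(y)=\phi(y)-\frac\lambda2|y|^2.
  \]
  Fix $\lambda$ with $r^2/(8\lambda)>\sup h-\inf h$.
  Then for $|x-\xi_0|<r/2$ every minimizer lies in the interior of $\mathbb{B}$.
  The function $h_\lambda(x)-|x|^2/(2\lambda)$ is concave, being an infimum of affine functions.
  Let $\Omega$ be the set of points of the ball $|x-\xi_0|<r/2$ at which Theorem~\ref{thm:alex} applies to $h_\lambda$.

  For $x_0\in\Omega$ put $y_0=-\nabla h_\lambda(x_0)$ and $\sB=-h_\lambda''(x_0)$.
  If $\xi$ is a minimizer for $x_0$, then $x\mapsto h(\xi)+|\xi-x|^2/(2\lambda)$ touches $h_\lambda$ from above at $x_0$.
  Comparing gradients gives $\xi=x_0+\lambda y_0$.
  For $\delta>0$ the polynomial
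  \[
    q(x)=h_\lambda(x_0)-y_0\cdot(x-x_0)-\tfrac12(\sB+\delta)(x-x_0)\cdot(x-x_0)
  \]
  satisfies $q\leq h_\lambda$ near $x_0$.
  So Lemma~\ref{lemm:key} applies to
  \[
    s=(x,t)\in E\times E,\quad s_0=(x_0,y_0),\quad\xi(s)=x+\lambda t,\quad a(s)=q(x)-\frac\lambda2|t|^2.
  \]
  For these data
  \[
    \Phi=\phi_\lambda(y)-x\cdot y-q(x)+\frac\lambda2|t-y|^2.
  \]
  The equation $\nabla_t\Phi=0$ forces the point $y$ of the lemma to be $y_0$.
  Thus $y_0\in Y$ and
  \begin{equation} \label{eq:gamma}
    \gamma(x_0):=\bigl(y_0,\nabla\phi_\lambda(y_0)-x_0\bigr)\in\Char\N\times T^*\C^n.
  \end{equation}
  Put $\sA=\phi_\lambda''(y_0)$.
  Restrict the form of Lemma~\ref{lemm:key}(b) to the vectors whose $t$-component equals their $y$-component $u$, and let $\delta\to0$.
  We find that
  \begin{equation} \label{eq:H}
    \mathsf{H}(x,u)=\sA[u]-2\re(x\cdot\bar u)+\sB[x]\qquad(x\in E\otimes\C,\ u\in E^{1,0})
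  \end{equation}
  has at most $j$ negative eigenvalues.
  This holds for every $x_0\in\Omega$.

  \emph{Step 2: Choice of the point.}
  By Theorem~\ref{thm:grade} the set $\Char\N$ is a countable union of locally closed complex submanifolds $S\subset T^*U$ of codimension at least $c$.
  By \eqref{eq:gamma} one of the measurable sets $\gamma^{-1}(S\times T^*\C^n)\subset\Omega$ has positive measure.
  Let $x_0$ be a point of this set at which it has density one.
  By Theorem~\ref{thm:alex} the map $\gamma$ is differentiable at $x_0$ relative to $\Omega$, with derivative
  \[
    x\mapsto(\sB x,\sA\sB x-x).
  \]
  If $f$ is a local equation of $S\times T^*\C^n$, then $f\circ\gamma$ vanishes on a set of density one at $x_0$, so its derivative at $x_0$ is zero.
  Hence the image $\Lambda$ of the derivative of $\gamma$ lies in the tangent space $T$ of $S\times T^*\C^n$ at $\gamma(x_0)$.

  This derivative is injective, and $\sA,\sB$ are symmetric.
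  So $\Lambda$ is \textsc{Lagrang}ian for the real symplectic form, and therefore contains the symplectic orthogonal $T^\perp$.
  The real symplectic form is twice the real part of the holomorphic one.
  It follows that $T^\perp$ is a complex subspace of the tangent space of the factor $T^*U$, of complex dimension $\codim S\geq c$.
  Let $L\subset\Lambda\otimes\C$ be the $(0,1)$-part of $T^\perp\otimes\C$, so that $\dim_\C L\geq c$.
  For $(v,\alpha)\in L$ we have $v\in E_z^{0,1}$, while the covector $\alpha$ is a combination of the $d\bar z_k$.
  As a vector, $\alpha$ thus lies in $E_z^{1,0}$.

  \emph{Step 3: Counting negative directions.}
  Let $(v,\alpha)\in L$ and put $x=\alpha-\sA v$.
  Since $(v,\alpha)\in\Lambda\otimes\C$ we have $\sB x=-v$.
  Since $E^{0,1}$ is isotropic, $\sB[x]=\sA[v]-v\cdot\bar\alpha=\sA[v]$.
  Substituting in \eqref{eq:H} gives
  \[
    \mathsf{H}(\alpha-\sA v,u)=\sA[u+v]-2\re(\alpha\cdot\bar u)=:\mathsf{Q}(u,v,\alpha).
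  \]
  The expression $\mathsf{Q}$ defines a \textsc{Hermit}ian form on the whole $4n$-dimensional space $E^{1,0}\oplus E_z^{0,1}\oplus E_z^{1,0}$.
  By admissibility $\sA[\,\cdot\,]$ is negative definite on a subspace $N\subset E_z^{0,1}\oplus E_w^{1,0}$ of dimension $n+1$.
  Write $u=u_z+u_w$.
  The conditions $v+u_w\in N$ and $\alpha=Ku_z$ define a subspace of dimension $2n+1$, on which
  \[
    \mathsf{Q}=\sA[u_z+(v+u_w)]-2K|u_z|^2
  \]
  is negative definite for large real $K$.
  This subspace meets $E^{1,0}\oplus L$ in dimension at least
  \[
    (2n+1)+(2n+c)-4n=c+1.
  \]
  So $\mathsf{H}$ has at least $c+1>j$ negative eigenvalues.
  This contradicts Step~1.
\end{proof}

\section{Where does a system have nonzero trajectories?} \label{sec:trajectories}

We return to the situation of Theorem~\ref{thm:main}.
For open $U'\subset U$ let $\mathcal{S}(U')$ be the kernel of $P_0$ on $\B(U')^{r_0}$.
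The operators $\bar z_k$ and $\partial/\partial\bar z_k$ commute with $P_0$ and hence act on $\mathcal{S}(U')$.

\begin{lemm} \label{lemm:support}
  Let $U'\subset U$ be an open ball.
  If the restriction $\mathcal{S}(U)\to\mathcal{S}(U')$ is zero, then $\M|_{U'}=0$.
\end{lemm}
\begin{proof}
  Fix $a\in U'$ and let $\Kos(-)$ denote the \textsc{Koszul} complex, in degrees $0,\dots,n$, of the operators $w_k-\bar a_k$.
  Then $\Kos(\OO_{\widetilde U})\simeq\OO_{\{w=\bar a\}}[-n]$, and $\{w=\bar a\}$ meets $\Delta$ only in $(a,\bar a)$.
  Applying $R\Gamma_\Delta(\widetilde U,-)[2n]$ gives
  \[
    \Kos(\B(U))\simeq R\Gamma_{\{a\}}(U,\OO)[n]\simeq\OO_a',
  \]
  where $\OO_a'$ is the \textsc{Fr\'echet} space of analytic functionals at $a$.
  This is $\D(U)$-linear and compatible with restriction to $U'$.
  Form the double complexes with the $P_k$ and apply Theorem~\ref{thm:main}(a) on $U$ and on $U'$.
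  We see that $\Kos(\mathcal{S}(U))\to\Kos(\mathcal{S}(U'))$ is a quasi-isomorphism, and that both sides have the cohomology of $(\OO_a')^{r_\bullet}$.
  This map is zero, so $(\OO_a')^{r_\bullet}$ is acyclic.

  By Remark~\ref{rmrk:duality} its dual $(\OO_a^{r_\bullet},P^t)$ is acyclic.
  As $a$ was arbitrary, the complex of sheaves $(\OO_{U'}^{r_\bullet},P^t)$ is acyclic.
  For a ball $U''\subset U'$, \textsc{Serre} duality gives $R\Gamma_c(U'',\OO)\simeq\OO(U'')'[-n]$.
  So the dual of $(\OO(U'')^{r_\bullet},P)$ is acyclic, and hence so is this complex itself.
  Thus $\Sol(\M)=0$ on $U'$, and $\M|_{U'}=0$ by Theorem~\ref{thm:local}.
\end{proof}

The space $\B(U)$ has no natural \textsc{Hausdorff} topology, but we can apply \textsc{Baire}'s theorem to representatives.
By \eqref{eq:sato} the separable \textsc{Fr\'echet} space
\begin{equation} \label{eq:G}
  \mathscr{G}=\bigl\{(\omega,\tau)\in\E^{0,2n-1}(Y_U)^{r_0}\times\E^{0,2n-2}(Y_U)^{r_1}\bigm|\dbar\omega=0,\ P_0\omega=\dbar\tau\bigr\}
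\end{equation}
maps onto $\mathcal{S}(U)$ by $g=(\omega,\tau)\mapsto u_g:=[\omega]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
  Let $U'\subset U$ be a ball meeting $\supp\M$.
  By Lemma~\ref{lemm:support} the $g$ with $u_g|_{U'}=0$ form a proper subspace of $\mathscr{G}$.
  It is the image of the \textsc{Fr\'echet} space of pairs $(g,\beta)$ with $\omega=\dbar\beta$ on $Y_{U'}$, so it is meager by the open mapping theorem.
  Letting $U'$ run through the members of a countable base of balls which meet $\supp\M$, we find a $g$ with $\supp u_g\supset\supp\M$.
  The opposite inclusion holds for every trajectory.
\end{proof}

\begin{coro} \label{coro:local}
  Let $X$ be a complex manifold and $\B$ the sheaf of hyperfunctions on the underlying real manifold.
  Then $\sExt^j_\D(\M,\B)=0$ for all coherent $\D_X$-modules $\M$ and all $j>0$.
  For each $x\in X$ the stalk $\B_x$ is an injective cogenerator over $\D_{X,x}$.
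\end{coro}
\begin{proof}
  On small coordinate balls $\M$ has a resolution \eqref{eq:res}, so Theorem~\ref{thm:main}(a) gives the vanishing.
  The ring $\D_{X,x}$ is \textsc{Noether}ian, so each cyclic module is the stalk of a coherent $\M$.
  This gives injectivity.
  If $\M_x\neq0$, then Theorem~\ref{thm:main}(b) provides a trajectory with nonzero germ at $x$.
\end{proof}

\section{Behaviors over the \textsc{Weyl} algebra} \label{sec:weyl}

Let $R=A_n$ and $\F=\B(\C^n)$.
A finitely generated $R$-module $M$ has a finite free resolution of length at most $2n$, obtained by lifting one of its associated graded module for a good filtration.
The functor
\[
  M\mapsto\M=\D_U\otimes_RM=\OO_U\otimes_{\C[z]}M
\]
is exact, and so it produces a resolution \eqref{eq:res}.
By Theorem~\ref{thm:main}(a) we have $\Ext^1_R(M,\B(U))=0$, and \textsc{Baer}'s criterion yields:

\begin{prop} \label{prop:injective}
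  For every pseudoconvex domain $U\subset\C^n$ the $R$-module $\B(U)$ is injective. \qed
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:weyl}]
  Take $U=\C^n$ and a finitely generated $M\neq0$.
  Some localization of $M$ at a maximal ideal of $\C[z]$ is nonzero, and the ring of holomorphic germs is faithfully flat over the corresponding local ring.
  So $\M\neq0$, and $\Hom_R(M,\F)\neq0$ by Theorem~\ref{thm:main}(b).
  Hence $\F$ is an injective cogenerator.

  For the embedding we view each $u_g$, $g\in\mathscr{G}$, as a homomorphism $M\to\F$.
  The module $M$ is a countable increasing union of finite-dimensional subspaces $V$.
  So it suffices to show that for each such $V$ the set
  \[
    \Sigma=\{g\in\mathscr{G}\mid u_g|_V\text{ is not injective}\}
  \]
  is meager.

  Choose $g_0$ such that $u=u_{g_0}$ has maximal rank on $V$, and suppose that $u(m)=0$ with $0\neq m\in V$.
  The space $\{u'(m)\mid u'\in\Hom_R(M,\F)\}$ is nonzero because $\F$ is a cogenerator.
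  It is stable under $\bar z_1$ and $\partial/\partial\bar z_1$, and therefore infinite-dimensional.
  Pick $u'$ with $u'(m)\notin u(V)$.
  For small $\epsilon\neq0$ the map $u+\epsilon u'$ has larger rank on $V$ than $u$, a contradiction.
  So $g_0\notin\Sigma$, and consequently every line $g+\C g_0$ meets $\Sigma$ in a finite set.

  Represent $m\in V$ by a row $Q_m\in R^{r_0}$ depending linearly on $m$.
  Then $\Sigma$ is the projection of the closed subset $\{Q_m\omega=\dbar\beta\}$ of the Polish space $\mathscr{G}\times(V\setminus\{0\})\times\E^{0,2n-2}(Y_U)$.
  It therefore has the \textsc{Baire} property \cite[21.6]{Kec95}.
  Write $\mathscr{G}$ as the product of $\C g_0$ and a closed hyperplane.
  The \textsc{Kuratowski-Ulam} theorem \cite[8.41]{Kec95} now shows that $\Sigma$ is meager.
\end{proof}

Allowing singularities along hypersurfaces gives a counterpart of the theorem of \textsc{Zerz} in several complex variables.

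\begin{coro}
  The space $\F'=\varinjlim_{0\neq f\in\C[z]}\B(\{f\neq0\})$ is an injective cogenerator over the rational \textsc{Weyl} algebra $R'=\C(z)\langle\partial_1,\dots,\partial_n\rangle$.
\end{coro}
\begin{proof}
  The domains $\{f\neq0\}$ are pseudoconvex and $R$ is \textsc{Noether}ian, so $\F'$ is injective over $R$.
  It is an $R'$-module, and $R$-linear maps between $R'$-modules are $R'$-linear.
  So it is injective over $R'$.
  A nonzero cyclic $R'$-module is $\C(z)\otimes_{\C[z]}M$ for a cyclic $R$-module $M$ with $\supp\M=\C^n$.
  The trajectory of Theorem~\ref{thm:main}(b) stays nonzero in $\F'$.
\end{proof}

The module theory of \cite{Bar15} can now be read in terms of trajectories.
A behavior is \textbf{parametrizable} if it is the image of a matrix over $R$.
The interconnection of the behaviors of $R^q/A$ and $R^q/B$ is their intersection, and it is \textbf{regular} if $A\cap B=0$.

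\begin{coro}
  Let $\mathscr{M}\subset\F^q$ be the behavior of $M=R^q/A$.
  \begin{enumerate}[(a)]
    \item $A$ consists of all equations satisfied by one suitable trajectory in $\mathscr{M}$.
    \item $\mathscr{M}$ is parametrizable if and only if $M$ is torsion-free.
    \item Suppose that $\mathscr{M}$ admits a regular interconnection whose module $R^q/(A+B)$ has grade at least $2$.
      Then the largest parametrizable subbehavior of $\mathscr{M}$ is the image of an idempotent matrix in $R^{q\times q}$.
  \end{enumerate}
\end{coro}
\begin{proof}
  Part (a) restates the embedding $M\hookrightarrow\F$.
  Since $\Hom_R(-,\F)$ preserves and reflects exactness, $\mathscr{M}$ is parametrizable if and only if $M$ embeds into a free module of finite rank.
  This is equivalent to torsion-freeness by \cite[Theorem~8]{CQR05}, which proves (b).
  So the largest parametrizable subbehavior is that of the torsion-free factor of $M$.
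  In (c) this factor is projective by \cite[Theorem~7.1]{Bar15}, and hence splits off $R^q$.
\end{proof}

The grade condition itself implies a strong form of autonomy.

\begin{coro}
  Let $T$ be a finitely generated $R$-module of grade at least $2$.
  Every real analytic trajectory of $T$ defined outside a closed ball extends to a real analytic trajectory on $\C^n$.
\end{coro}
\begin{proof}
  Take $U=\C^n$ and $F=F_\N$ with $\N=\D_U\otimes_RT$, which has grade at least $2$ by flatness.
  Consider the exact sequence $H^1_c(\C^{2n},F)\to H^1_c(\Delta,F)\to H^2_c(Y_U,F)$.
  The left term is zero because $H^i_c(\C^{2n},\OO)=0$ for $i\leq1$.
  The right term is zero by Theorem~\ref{thm:vanishing} applied to \eqref{eq:phi}.
  So $H^0(\Delta,F)\to\varinjlim_KH^0(\Delta\setminus K,F)$ is onto, where $K$ runs through the compact sets.
  Thus the given trajectory agrees near infinity with a global real analytic one.
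  They agree outside the ball by the identity theorem.
\end{proof}

\begin{rmrk}
  Our results concern hyperfunctions in complex independent variables.
  We do not prove that a distribution right-hand side admits a distribution solution.
  That would require growth estimates near $\Delta$ which Theorem~\ref{thm:vanishing} does not supply.
  In particular Corollary~\ref{coro:local} does not contain the theorem on distribution solutions of holonomic modules recalled in Section~\ref{sec:signals}.
\end{rmrk}

\appendix

\section{A converse of Proposition~\ref{prop:injective}} \label{sec:converse}

\begin{prop}
  Let $U\subset\C^n$ be a domain.
  The $A_n$-module $\B(U)$ is injective if and only if $U$ is pseudoconvex.
  It is a cogenerator if and only if $U=\C^n$.
\end{prop}
\begin{proof}
  Only the necessity remains to be shown.
  By the \textsc{Koszul} resolution of $\C[z]$, the groups $\Ext^j_{A_n}(\C[z],\B(U))$ are the cohomology of the $\partial$-complex with coefficients in $\B(U)$.
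  Its complex conjugate computes $H^j(U,\OO)$, since the \textsc{Dolbeault} complex with hyperfunction coefficients is a flabby resolution of $\OO$.
  So injectivity implies $H^j(U,\OO)=0$ for all $j>0$, and then $U$ is pseudoconvex \cite[Section~4.2]{Hor90}.
  If $a\notin U$, then the nonzero module $A_n/\sum_kA_n(z_k-a_k)$ has no nonzero trajectory on $U$.
\end{proof}

\end{document}
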